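# THE STABILITY–DISCRIMINABILITY TRADE-OFF OF GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear graph filters that are stable to relative perturbations of the graph cannot separate nearby high frequencies. Graph neural networks (GNNs) have been argued to escape this trade-off, because their nonlinearities move energy to low frequencies. In this paper, we determine the optimal trade-off for ReLU GNNs up to constant factors. Discriminating $M$ eigenvectors within one octave requires a linear filter bank to have a stability constant of order at least $M$. We prove that for GNNs the optimal order is $\sqrt{\log^* M}$, where $\log^*$ is the iterated logarithm. Equivalently, the largest number of signals that a $K$-stable GNN can discriminate is a tower of exponentials of height $\Theta(K^2)$. The upper bound on this number holds for every depth, width, choice of filters and graph. It is attained with integral Lipschitz filters, on a graph that has no low frequencies. We also show that stability guarantees generalization from $m$ samples whatever the size of the network, at the sharp worst-case rate $K/\sqrt{\log^* m}$.

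## 1. Introduction

Data collected on a network can be described by a signal $x$ on the nodes of a graph, together with a graph shift operator (GSO) $S$ that records the edges. A graph neural network (GNN) processes such data by alternating graph filters with nonlinearities. Since the graph is seldom known exactly, the output should change little when $S$ is perturbed. It should also change substantially between signals that have to be told apart.

Gama, Bruna and Ribeiro [1, 2] studied these two requirements under relative perturbations $S+ES+SE$, in analogy with Mallat's theory of deformations [3]. They proved a stability bound for GNNs with integral Lipschitz filters, and observed that such filters cannot resolve large eigenvalues. They then argued that nonlinearities remove this limitation by transferring energy to small eigenvalues, where stable filters can be sharp. This is their explanation for the advantage of GNNs over filters, and it rests on an example. It leaves open how much a GNN can discriminate at a given level of stability.

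In this paper, we answer that question for networks with positively homogeneous nonlinearities, such as the ReLU. A network with stability constant $K$ and bounded gain discriminates only boundedly many signals, the bound being a tower of height $O(K^2)$ (Theorem 2). Hence no choice of depth, width or filters eliminates the trade-off. Conversely, a tower of height $\Omega(K^2)$ is achieved (Theorem 3), whereas linear filters resolve $O(K)$ eigenvectors per octave. The upper bound follows from a structural result: on any input, the outputs of all stable GNNs lie near one subspace, whose dimension does not depend on the graph (Theorem 1).

The closest work on discriminability is [4]. It shows that a single-layer GNN can distinguish pairs of signals that its filter bank cannot, but does not quantify the margin. Regularity and compactness theorems for message passing networks are proved in [5, 6] for dense graphs and in [7] for sparse graphs. They concern networks of a given depth, with bounds on the Lipschitz constants of the layers. Here, only the end-to-end stability and gain are bounded, and the estimates are matched by a construction. Towers are familiar from Szemerédi's regularity lemma [8, 9], and our construction shares with that of Gowers [8] the repeated use of exponentially many nearly orthogonal sign patterns. Other borrowed tools are credited where they are used.

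Sec. 2 defines stability and discriminability and treats linear filters. Sec. 3 states and discusses the results for GNNs. Sec. 4 derives the consequence for training, and Sec. 5 concludes. Proofs of the theorems are in the appendices.

## 2. Discriminability of Graph Filters

A GSO on $N$ nodes is a real symmetric $N\times N$ matrix $S$, and a graph signal is a vector $x\in\mathbb R^N$. A graph filter is a matrix $h(S)$, where the frequency response $h:\mathbb R\to\mathbb R$ is continuously differentiable. Following [1], the filter is *integral Lipschitz* with constant $C$ if $|h|\le1$ and

$$|h(\lambda)-h(\mu)|\,\frac{|\lambda+\mu|}{2}\le C|\lambda-\mu|\qquad\text{for all }\lambda,\mu .$$

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $e_j$ for the standard basis vectors. The iterated logarithm $\log^*z$ is the number of applications of $\log_2$ needed to bring $z$ to at most $1$.

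We consider maps $\Phi$ that take a GSO and a signal, of any size $N$, and return $F$ features as the columns of a matrix $\Phi(S,x)\in\mathbb R^{N\times F}$.

**Definition 1 (Gain and stability).** The map $\Phi$ has *gain* $G$ if

$$\|\Phi(S,x)-\Phi(S,x')\|_{\mathrm F}\le G\|x-x'\| \tag{1}$$

for all $S,x,x'$. It is *$K$-stable* if, for all $N$, all symmetric $S,E$ and all $x$,

$$\limsup_{t\downarrow0}\ \frac1t\,\big\|\Phi\big(S+t(ES+SE),x\big)-\Phi(S,x)\big\|_{\mathrm F}\le K\|E\|\,\|x\|. \tag{2}$$

Condition (2) is the conclusion of [1, Thm. 4], with the node labels aligned and with a constant that does not depend on the graph.

The discussion in [1] tells signals apart by the energy that they leave in each feature, a quantity that is unaffected by relabeling the nodes. Accordingly, let $\rho(Y)\in\mathbb R^F$ be the vector of the Euclidean norms of the columns of $Y$.

**Definition 2 (Discriminability).** The map $\Phi$ *discriminates* the inputs $(S_j,x_j)$, $j=1,\dots,M$, with $\|x_j\|=1$, if

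$$\big\|\rho(\Phi(S_i,x_i))-\rho(\Phi(S_j,x_j))\big\|\ge1\qquad\text{for all } i\ne j .$$

The graphs $S_j$ may coincide. Requiring a margin $\varepsilon$ in place of $1$ amounts to replacing $K$ and $G$ by $K/\varepsilon$ and $G/\varepsilon$. In these terms, the limitation of linear filters observed in [1] reads as follows.

**Proposition 1 (Trade-off for graph filters).** *Suppose that a $K$-stable bank $\Phi(S,x)=[h_1(S)x,\dots,h_F(S)x]$ discriminates $M$ eigenvectors with eigenvalues in $[a,2a]$, where $a>0$. Then $K\ge2(M-1)$.*

*Proof.* Let $\mathbf h=(h_1,\dots,h_F)$. For $N=1$, condition (2) gives $2|\lambda|\,\|\mathbf h'(\lambda)\|\le K$. So the curve $\mathbf h$ has length at most $(K/2)\ln2$ on $[a,2a]$. It visits $M$ points at mutual distance at least $1$, so its length is at least $M-1$. ∎

## 3. Discriminability of Graph Neural Networks

In this paper, a GNN is any finite composition of two kinds of operations on a feature matrix $X$.

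- A *filter bank* replaces the columns $x^f$ of $X$ by the columns $\sum_f h^{gf}(S)x^f$, indexed by $g$.
- A *node-wise map* applies the same function $\sigma$ to every row of $X$. It is Lipschitz and positively homogeneous, that is, $\sigma(tz)=t\sigma(z)$ for $t\ge0$.

This includes the architecture of [1, 2], which has no bias terms, with the ReLU, leaky ReLU or absolute value as nonlinearity. Depth and width are unrestricted, and the filters need not be integral Lipschitz.

Let $n(G,L)$ be the result of applying $b\mapsto2^b$ to $2GL^2$ a total of $2L$ times. For $G\ge1$ and $L\ge10$ we have $2GL^2\le2^{\max\{G,2L^2\}}$, and hence

$$\log^*n(G,L)\le3L+\log^*G. \tag{3}$$

**Theorem 1 (Regularity of stable GNNs).** *Let $G\ge1$ and let $L\ge10$ be an integer. For every GSO $S$ and signal $x$ there is an orthogonal projector $Q$, of rank at most $n(G,L)$, with the following property. For every $K\ge1$ and every $K$-stable GNN $\Phi$ with gain $G$,*

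$$\|(I-Q)\,\Phi(S,x)\|_{\mathrm F}\le\frac{20K}{\sqrt L}\,\|x\|. \tag{4}$$

*Proof.* See Appendix A. ∎

The projector is chosen before the network, and its rank bound involves neither the size nor the spectrum of the graph. The proof does not follow the signal through the layers. It splits the nodes of the graph in two different ways, neither of which a GNN can detect. The two resulting graphs turn out to be close under relative perturbations. Stability then forces the two split copies of the output to be close, and this is possible only near the range of $Q$.

Applying Theorem 1 to a disjoint union of inputs bounds how many of them can be discriminated.

**Theorem 2 (Trade-off for GNNs).** *There is an absolute constant $c$ such that, if a $K$-stable GNN with gain $G$ discriminates $M$ inputs, where $K,G\ge1$, then*

$$\log^*M\le cK^2+\log^*G. \tag{5}$$

*Proof.* See Appendix B. ∎

Thus GNNs, like filters, must give up stability in order to discriminate more. The gain enters only through $\log^*G$, so amplifying the signal is a poor substitute. The next theorem shows that the order $K^2$ in (5) is correct.

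**Theorem 3 (Optimal stable discrimination).** *For every $M\ge2$ there are a GSO $S$ with $S^2=I$, orthonormal signals $x_1,\dots,x_M$ with $Sx_j=x_j$, and a ReLU GNN $\Phi$ such that*

$$\rho(\Phi(S,x_j))=e_j,\qquad j=1,\dots,M. \tag{6}$$

*The network has gain $2^{12}$ and is $K$-stable with $K=2^{14}\sqrt{\log^*M}$. Its only nonconstant filter is $h(\lambda)=2\lambda/(1+\lambda^2)$, which is integral Lipschitz with constant $1/2$.*

*The same network also discriminates $M$ orthonormal eigenvectors, with a common eigenvalue, of the adjacency matrix of a complete bipartite graph with weights in $[1,3]$.*

*Proof.* See Appendix C. ∎

By (6), each feature detects one eigenvector of the largest eigenvalue and vanishes on the others. No linear filter bank discriminates even two of these signals. Together, Theorems 2 and 3 show that at any fixed gain $G\ge2^{12}$, the smallest stability constant compatible with discriminating $M$ signals is

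$$\Theta\big(\sqrt{\log^*M}\big)\qquad\text{as }M\to\infty .$$

This confirms the advantage of nonlinear processing claimed in [1], although the mechanism is different. The graph in (6) has only the eigenvalues $\pm1$, so no energy ever reaches a low frequency. By Theorem 2, graphs that do have low frequencies cannot improve the order of $K$. What the nonlinearity contributes is an increase in dimension. A space of $n$ features contains $2^{\sqrt n/4}$ nearly orthogonal directions. A nonexpansive node-wise map can send them to separate features while losing almost no energy. Repeating this step produces the tower.

Three remarks delimit these results.

First, the proof of Theorem 1 uses (1) and (2) only on GSOs with $LN^2$ nodes and norm at most a constant multiple of $\|S\|$. It therefore also covers polynomial filters that are stable only on a correspondingly bounded spectral range. These auxiliary GSOs may be dense and have entries of both signs.

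Second, homogeneity cannot simply be omitted, because a network could then read the amplitude of the signal. Let $x_j$ equal $2^{-j}$ on $4^j$ nodes. The piecewise linear map with $\sigma(0)=0$ and $\sigma(2^{-j})=2^{-j}e_j$ has gain $\sqrt5$, and it discriminates $x_1,\dots,x_M$ without using the graph.

Third, Theorem 3 is an extremal statement. Its graph and network are specially designed and very large, and it makes no claim about typical graphs.

## 4. Training of Stable Graph Neural Networks

The networks in [1] are trained with a penalty that promotes stability. The results above determine what stability guarantees about unseen data when the size of the network is not controlled.

Consider $m$ independent samples $(S_i,x_i,y_i)$ from a distribution on triples with $\|x\|,\|y\|\le1$, on graphs of arbitrary sizes. Define

$$\operatorname{gap}(m,K)=\sup\ \mathbb E\,\sup_\Phi\left|\,\mathbb E\|\Phi(S,x)-y\|-\frac1m\sum_{i=1}^m\|\Phi(S_i,x_i)-y_i\|\,\right| .$$

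The outer supremum is over all such distributions. The inner one is over all $K$-stable GNNs with gain $1$ and a single output feature.

**Theorem 4 (Generalization of stable GNNs).** *There are absolute constants $c_1,c_2>0$ such that, for all $K\ge1$ and $m\ge2$,*

$$c_1\min\Big\{1,\frac{K}{\sqrt{\log^*m}}\Big\}\le\operatorname{gap}(m,K)\le c_2\min\Big\{1,\frac{K}{\sqrt{\log^*m}}\Big\}.$$

*Proof.* See Appendix D. ∎

The training error of stable GNNs therefore converges to their test error, uniformly over depth, width, number of filter taps and graph size. The worst-case rate is far too slow for practical use, and the lower bound shows that it cannot be improved. A useful uniform bound must rely on some further property of the data or of the architecture.

## 5. Conclusions

We determined, up to constant factors, the stability that a GNN with homogeneous nonlinearities must give up in order to discriminate $M$ signals. The optimal stability constant is of order $\sqrt{\log^*M}$, compared with at least order $M$ for linear filters within one octave. Nonlinearities thus weaken the trade-off enormously, but do not remove it. The same function governs the generalization of stable GNNs. The optimal trade-off on restricted families of GSOs, such as Laplacians of bounded-degree graphs, is not determined here.

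## Appendix A. Proof of Theorem 1

Call a matrix $V$ a *splitting* if it has nonnegative entries and orthonormal columns. Let $\Pi_t(S)$ be the spectral projector of $S$ for the interval $(-\infty,t]$, and write $[A,B]=AB-BA$.

The first lemma extends permutation equivariance. It is a weighted form of the familiar invariance of message passing under equitable partitions.

**Lemma 1.** *Every GNN acts separately on the parts of a disjoint union of graphs. If $V$ is a splitting and $\tilde SV=VS$, then $\Phi(\tilde S,Vx)=V\Phi(S,x)$.*

*Proof.* The first claim holds for filter banks and for node-wise maps. For the second, $h(\tilde S)V=Vh(S)$ for every $h$. The columns of $V$ have disjoint supports, so each row of $V$ has at most one nonzero entry. Homogeneity then gives $\sigma(VX)=V\sigma(X)$. ∎

The next lemma produces small rotations from symmetric perturbations. The curve it uses is a standard sub-Riemannian geodesic of $SL(2)$; see [10].

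**Lemma 2.** *If $\Phi$ is a $K$-stable GNN and $\|A-I\|\le\delta\le1/2$, then*

$$\|\Phi(ASA^{\mathsf T},x)-\Phi(S,x)\|_{\mathrm F}\le7K\sqrt\delta\,\|x\|.$$

*Proof.* Consider a smooth curve on $[0,1]$ with $A(0)=I$ and $\dot A(t)=E(t)A(t)$, where $E(t)$ is symmetric and $\|E(t)\|\le b$. Then $S(t)=A(t)SA(t)^{\mathsf T}$ satisfies $\dot S(t)=E(t)S(t)+S(t)E(t)$. A GNN is locally Lipschitz in its GSO, so integrating (2) shows that the output changes by at most $Kb\|x\|$. In this case we say that $A(1)$ *costs* at most $b$. The bound holds for every $S$, so costs add under products.

Take the polar decomposition $A=Re^B$, with $R$ orthogonal and $B$ symmetric. The singular values of $A$ lie in $[1-\delta,1+\delta]$, so $\|B\|\le2\delta$ and $\|R-I\|\le2\delta$. The factor $e^B$ costs at most $2\delta$. Put

$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

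In a suitable orthonormal basis, $R$ is a direct sum of an identity and plane rotations $e^{\theta J}$ with $0\le\theta\le\pi\delta$. In each plane let $a=\pi+\theta$, let $b=\sqrt{a^2-\pi^2}$, and set

$$A(t)=e^{taJ}e^{t(bZ-aJ)} .$$

Then $\dot A(t)A(t)^{-1}=b\,e^{taJ}Ze^{-taJ}$ is symmetric with norm $b$. Since $(bZ-aJ)^2=-\pi^2I$, we get $A(1)=-e^{aJ}=e^{\theta J}$. Moreover, $b^2=2\pi\theta+\theta^2\le25\delta$. Moving in all planes at once, $R$ costs at most $5\sqrt\delta$. Finally, $2\delta+5\sqrt\delta\le7\sqrt\delta$. ∎

A large rotation is also harmless if it nearly commutes with the spectral projectors. To show this, we use the spectral factorization theorem [11, Ch. 12]:

> If $H_0,H_1$ are Hermitian and $u^2I+uH_1+H_0\succeq0$ for all real $u$, then there is a complex matrix $Z$ such that $u^2I+uH_1+H_0=(uI-Z)^*(uI-Z)$ for all real $u$.

**Lemma 3.** *Let $\Omega$ be real and skew-symmetric, with $\|[\Omega,\Pi_t(S)]\|\le\delta$ for all $t$, where $0<\delta\le1/10$. If $\Phi$ is a $K$-stable GNN, then*

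$$\|\Phi(e^\Omega Se^{-\Omega},x)-\Phi(S,x)\|_{\mathrm F}\le14K\sqrt\delta\,\|x\|.$$

*Proof.* Let $\lambda_1<\dots<\lambda_k$ be the distinct eigenvalues of $S$. For any smooth complex function $f$,

$$f(S)=f(\lambda_k)I-\sum_{j<k}\big(f(\lambda_{j+1})-f(\lambda_j)\big)\Pi_{\lambda_j}(S),$$

so $\|[\Omega,f(S)]\|\le\delta\int_{\mathbb R}|f'|$. In particular, $\|[\Omega,(S+iuI)^{-1}]\|\le\pi\delta/|u|$ for real $u\neq0$.

The real symmetric matrix $\Delta=[\Omega,S]$ equals $-(S+iuI)[\Omega,(S+iuI)^{-1}](S+iuI)$. Hence, for every complex vector $v$,

$$|v^*\Delta v|\le\frac{\pi\delta}{|u|}\,v^*(S^2+u^2I)v .$$

It follows that $u^2I-u\Delta/(\pi\delta)+S^2\succeq0$ for all real $u$. Spectral factorization gives $Z$ with $Z+Z^*=\Delta/(\pi\delta)$ and $Z^*Z=S^2$. The second identity implies $Z=US$ with $\|U\|\le1$. Let $E$ be the entrywise real part of $\pi\delta U$. Then

$$\Omega S-S\Omega=ES+SE^{\mathsf T},\qquad\|E\|\le\pi\delta .$$

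Thus $\Xi=E-\Omega$ satisfies $\Xi S+S\Xi^{\mathsf T}=0$, and so $e^\Xi S(e^{\Xi})^{\mathsf T}=S$. With $A(t)=e^{t\Omega}e^{t\Xi}$ we obtain $e^\Omega Se^{-\Omega}=A(1)SA(1)^{\mathsf T}$. Since $\dot A(t)=e^{t\Omega}Ee^{-t\Omega}A(t)$, we have $\|A(1)-I\|\le e^{\pi\delta}-1\le4\delta$. Now apply Lemma 2. ∎

Fix $S$ and write $\Pi_t=\Pi_t(S)$ and $\Sigma_t=2\Pi_t-I$. The matrices $\Sigma_t$ are symmetric and orthogonal, and $\Sigma_t=I$ for large $t$.

**Lemma 4.** *Let $b\ge200$, and let $\mathcal W\subseteq\mathbb R^N$ be a nonzero subspace of dimension at most $b$. There is a splitting $V\in\mathbb R^{N\times k}$, with $b+k\le2^{2^b}$, such that*

$$\|(I-VV^{\mathsf T})\Sigma_tw\|\le\|w\|/b\qquad\text{for all }t\in\mathbb R,\ w\in\mathcal W .$$

*Proof.* Let the columns of $A$ be an orthonormal basis of $\mathcal W$, and put $\mu(t)=\|\Pi_tA\|_{\mathrm F}^2\in[0,b]$. The projectors are nested, so

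$$\|(\Sigma_t-\Sigma_s)A\|_{\mathrm F}^2=4|\mu(t)-\mu(s)| .$$

Cut $[0,b]$ into at most $17b^3$ intervals of length at most $1/(16b^2)$. For each interval that meets the range of $\mu$, choose $t_j$ with $\mu(t_j)$ in it. Every $\Sigma_tA$ is then within $1/(2b)$ of some $\Sigma_{t_j}A$.

Place the matrices $\Sigma_{t_j}A$ side by side in a matrix $B$. It has $p\le17b^4\le b^5$ columns, all of norm one. Write its nonzero rows as $r_iu_i^{\mathsf T}$, with $r_i>0$ and $\|u_i\|=1$. The unit sphere of $\mathbb R^p$ has a net of radius $1/(2b\sqrt p)$ with at most $(1+4b\sqrt p)^p\le b^{4b^5}$ points. Replace each $u_i$ by a nearest net point to obtain a matrix $\hat B$. Since $\sum_ir_i^2=p$, we have $\|B-\hat B\|_{\mathrm F}\le1/(2b)$.

Group the nonzero rows by their net point. For each nonempty group, let $V$ have a unit column proportional to $(r_i)$ on that group and zero elsewhere. The columns of $\hat B$ lie in the range of $V$, which proves the estimate. Finally, $b+b^{4b^5}\le2^{2^b}$ for $b\ge200$. ∎

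**Proof of Theorem 1.** By homogeneity, we may assume $\|x\|=1$.

*Step 1: the subspace.* Put $b_0=2GL^2$, $b_{r+1}=2^{2^{b_r}}$, $\eta=1/b_0$ and $\mathcal W_0=\operatorname{span}(x)$. For $r=0,\dots,L-1$, apply Lemma 4 to $\mathcal W_r$ and $b_r$ to obtain $V_r$, and set $\mathcal W_{r+1}=\mathcal W_r+\operatorname{range}V_r$. By induction, $\dim\mathcal W_r\le b_r$.

Let $Q_r$ be the orthogonal projector onto $\mathcal W_r$, and let $P_r=V_rV_r^{\mathsf T}$. We take $Q=Q_L$, whose rank is at most $b_L=n(G,L)$.

Fix $\Sigma=\Sigma_t$ and put $Q'=\Sigma Q_r\Sigma$. For a unit vector $v$, Lemma 4 gives $\|(I-P_r)v\|\le\|(I-Q')v\|+\eta\|Q'v\|$. Squaring this, and using $P_r\preceq Q_{r+1}$, we get

$$I-Q_{r+1}\preceq I-P_r\preceq\Sigma(I-Q_r)\Sigma+2\eta I. \tag{7}$$

*Step 2: an average that nearly commutes with every $\Pi_t$.* We average the projectors, as is done for quasicentral approximate units [12]. Let $w_r=(2r+1)/L^2$. These weights sum to one over $r=0,\dots,L-1$, which is the range of all sums below. Define

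$$T=\sum_r w_rP_r,\qquad D=(I-T)^{1/2},\qquad D_0=\frac1L\sum_r(I-Q_r),\qquad D_1=\frac1L\sum_r(I-Q_{r+1}).$$

Since $(I-Q_r)(I-Q_s)=I-Q_{\max\{r,s\}}$, we have

$$D_0^2=\sum_rw_r(I-Q_r),\qquad D_1^2=\sum_rw_r(I-Q_{r+1}).$$

Averaging (7) and using $2\eta\le1/L^2$ yields $D_1^2\preceq D^2\preceq(\Sigma D_0\Sigma+I/L)^2$. The square root is operator monotone [13, Ch. V], so $D_1\preceq D\preceq\Sigma D_0\Sigma+I/L$. Also, $D_0-D_1=(Q_L-Q_0)/L\preceq I/L$. Therefore

$$D\preceq\Sigma D\Sigma+2I/L .$$

Conjugating by $\Sigma$ gives the opposite comparison, so $\|D-\Sigma D\Sigma\|\le2/L$. Equivalently, $\|[D,\Pi_t]\|\le1/L$.

Put $\Theta=\arcsin(D/\sqrt2)$. The power series of $s\mapsto\arcsin(s/\sqrt2)$ has nonnegative coefficients, and its derivative at $s=1$ equals $1$. Since $\|D\|\le1$, we have $\|[D^k,\Pi_t]\|\le k/L$. Summing the series gives

$$\|[\Theta,\Pi_t]\|\le1/L\qquad\text{for all }t. \tag{8}$$

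We also record two direct consequences of the construction:

$$\|Dx\|^2=\sum_rw_r\|(I-P_r)x\|^2\le\eta^2,\qquad D^2\succeq I-Q. \tag{9}$$

*Step 3: two splittings of the graph.* We now realize $T$ as a coupling of the node set with itself, in the manner of a fractional isomorphism [14].

Fix $r$. For each node $i$, let $v^{(i)}$ be the column of $V_r$ whose support contains $i$, or any column if there is none. Define splittings $V^r_\pm\in\mathbb R^{N^2\times N}$ by

$$V^r_+e_i=e_i\otimes v^{(i)},\qquad V^r_-e_j=v^{(j)}\otimes e_j .$$

The inner product of these two vectors is $v^{(j)}_iv^{(i)}_j=[P_r]_{ij}$. Stack the matrices $\sqrt{w_r}\,V^r_\pm$ vertically. This gives splittings $V_\pm\in\mathbb R^{LN^2\times N}$ with $V_+^{\mathsf T}V_-=T$. Hence, for every $X$,

$$\|(V_+-V_-)X\|_{\mathrm F}=\sqrt2\,\|DX\|_{\mathrm F}. \tag{10}$$

Since $\cos^2\Theta-\sin^2\Theta=T$, the matrices

$$[V_+\ \ V_-]\qquad\text{and}\qquad\begin{pmatrix}\cos\Theta&\cos\Theta\\ \sin\Theta&-\sin\Theta\end{pmatrix}$$

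have the same Gram matrix. As $LN^2\ge2N$, the first equals $O$ times the second, for some $O\in\mathbb R^{LN^2\times2N}$ with orthonormal columns. Set

$$\tilde S=O\begin{pmatrix}S&0\\0&S\end{pmatrix}O^{\mathsf T},\qquad\Omega=O\begin{pmatrix}0&-\Theta\\\Theta&0\end{pmatrix}O^{\mathsf T},\qquad S_\pm=e^{\pm\Omega}\tilde Se^{\mp\Omega}.$$

Then $V_\pm=e^{\pm\Omega}O\binom I0$, and so $S_\pm V_\pm=V_\pm S$. Both $\tilde S$ and $\Omega$ vanish on the orthogonal complement of the range of $O$. Thus (8) gives $\|[\Omega,\Pi_t(\tilde S)]\|\le1/L$ for all $t$.

*Step 4: conclusion.* Let $Y=\Phi(S,x)$. By Lemma 1, $V_\pm Y=\Phi(S_\pm,V_\pm x)$. By Lemma 3, this is within $14K/\sqrt L$ of $\Phi(\tilde S,V_\pm x)$. Using (1) and (10),

$$\sqrt2\,\|DY\|_{\mathrm F}\le\frac{28K}{\sqrt L}+\sqrt2\,G\|Dx\| .$$

With (9), this gives

$$\|(I-Q)Y\|_{\mathrm F}\le\|DY\|_{\mathrm F}\le\frac{14\sqrt2\,K}{\sqrt L}+\frac1{2L^2}\le\frac{20K}{\sqrt L}.\qquad∎$$

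## Appendix B. Proof of Theorem 2

Let $L=\lceil(120K)^2\rceil$ and $n=n(G,L)$. Form the disjoint union of the $M$ inputs, whose signal has norm $\sqrt M$. Its output $Y$ is the vertical stack of the matrices $Y_j=\Phi(S_j,x_j)$. Theorem 1 gives a matrix $\hat Y=QY$ of rank at most $n$, with blocks $\hat Y_j$, such that

$$\sum_j\|Y_j-\hat Y_j\|_{\mathrm F}^2\le M/36 .$$

At least $M/2$ indices therefore satisfy $\|Y_j-\hat Y_j\|_{\mathrm F}\le1/4$. Keep only these.

Let $R_j=(\hat Y_j^{\mathsf T}\hat Y_j)^{1/2}\in\mathbb R^{F\times F}$. Then $\rho(R_j)=\rho(\hat Y_j)$ and $\|R_j\|_{\mathrm F}\le G+1/4$. The map $\rho$ is nonexpansive for the Frobenius norm, so for $i\ne j$,

$$\|R_i-R_j\|_{\mathrm F}\ge\|\rho(\hat Y_i)-\rho(\hat Y_j)\|\ge1/2 .$$

All the $R_j$ are symmetric, with range contained in the row space of $\hat Y$. They thus belong to a linear space of dimension at most $n^2$. Comparing volumes gives $M/2\le(4G+2)^{n^2}$.

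Since $n\ge\max\{200,4G+2\}$, it follows that $M\le2n^{n^2}\le2^{2^n}$. By (3), $\log^*M\le3L+2+\log^*G$, which is (5). ∎

## Appendix C. Proof of Theorem 3

Let

$$h(\lambda)=\frac{2\lambda}{1+\lambda^2},\qquad g(\lambda)=\frac{1-\lambda^2}{1+\lambda^2}.$$

These are the imaginary and real parts of a Cayley transform, as in the filters of [15]. They satisfy $h^2+g^2=1$ and

$$(\lambda+\mu)\,\frac{h(\lambda)-h(\mu)}{\lambda-\mu}=h(\lambda)g(\mu)+g(\lambda)h(\mu). \tag{11}$$

The right side has modulus at most one, so $h$ is integral Lipschitz with constant $1/2$. A *filtering step* applies $h(S)$ to some features and leaves the others unchanged.

**Lemma 5.** *A GNN composed of $L$ filtering steps and any number of nonexpansive node-wise maps has gain $1$ and is $2\sqrt L$-stable.*

*Proof.* Every operation is nonexpansive, which gives the gain. Let $\|x\|=\|E\|=1$ and $S_t=S+t(ES+SE)$, and abbreviate $h(S),g(S)$ to $h,g$. The divided-difference formula for the derivative of a matrix function [13, Ch. V], together with (11), gives

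$$h(S_t)=h+t(hEg+gEh)+o(t).$$

At a given stage, let $X$ and $X_t$ be the features computed on $S$ and $S_t$. Put $d=\limsup_{t\downarrow0}\|X_t-X\|_{\mathrm F}/t$. Initially $d=0$, and a node-wise map increases neither $d$ nor $\|X\|_{\mathrm F}$.

In a filtering step, let $X'$ and $X_t'$ be the columns being filtered, and put $s=\|gX'\|_{\mathrm F}$. The step decreases $\|X\|_{\mathrm F}^2$ by $s^2$. Furthermore,

$$h(S_t)X_t'-hX'=h\big(X_t'-X'+tEgX'\big)+g\big(tEhX'\big)+o(t).$$

The block matrix $[h\ \ g]$ has norm one. Including the unfiltered columns, the new value of $d$ is therefore at most $\sqrt{(d+s)^2+1}$.

By induction, $d\le s_1+\dots+s_\ell+\sqrt\ell$ after $\ell$ filtering steps. Since $\sum_\ell s_\ell^2\le1$, the final value is at most $2\sqrt L$. ∎

The next lemma sends nearly orthogonal directions to separate features with little loss. Realizing contractions by folding goes back to Brehm [16]. Goujon [17] approximates arbitrary contractions by norm-constrained ReLU networks with biases. We need an exact version without biases, and prove it directly.

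**Lemma 6.** *Let $z_1,\dots,z_k$ be distinct unit vectors with labels $c(i)\in\{1,\dots,F\}$. Suppose that $\langle z_i,z_j\rangle\le\delta$ whenever $c(i)\ne c(j)$, where $0\le\delta<1$. For every $0<\alpha<\sqrt{1-\delta}$ there is a nonexpansive map $\sigma$, computed by a ReLU network without biases, such that $\sigma(z_i)=\alpha e_{c(i)}$ for all $i$.*

*Proof.* We first make the vectors linearly independent. The function

$$z\mapsto\operatorname{ReLU}\Big(\langle z,z_i\rangle-\max\big(\{0\}\cup\{\langle z,z_j\rangle:j\ne i\}\big)\Big)$$

is positive at $z_i$ and vanishes at the other $z_j$. Maxima and the identity are computed by ReLU networks without biases. Small multiples of these functions thus form a nonexpansive network $\phi$ with $\phi(z_i)=\kappa e_i$, for some $\kappa>0$.

Define $\beta\in(0,1)$ by $\alpha^2=(1-\beta)(1-\delta)$, and put $\tau=\beta\kappa^2$. Apply the nonexpansive map $z\mapsto(\sqrt{1-\beta}\,z,\sqrt\beta\,\phi(z))$. The images of the $z_i$ have Gram matrix

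$$\Gamma_0=(1-\beta)\,[\langle z_i,z_j\rangle]_{ij}+\tau I .$$

Let $\Lambda$ be the Gram matrix of the vectors $e_{c(i)}$, and put

$$\Gamma_1=(1-\beta)\big(\delta\mathbf 1\mathbf 1^{\mathsf T}+(1-\delta)\Lambda\big)+\tau I .$$

The difference $\Gamma_1-\Gamma_0$ has zero diagonal and nonnegative entries. Every matrix on the segment from $\Gamma_0$ to $\Gamma_1$ is $\succeq\tau I$.

We pass from $\Gamma_0$ to $\Gamma_1$ by folds. Suppose that the current vectors $y_1,\dots,y_k$ have Gram matrix $\succeq(\tau/2)I$. Let $i\neq j$, and let $s\ge0$ satisfy $2s^2\le\tau/2$. The equations

$$\langle u,y_i\rangle=s,\qquad\langle u,y_j\rangle=-s,\qquad\langle u,y_l\rangle=0\quad(l\ne i,j)$$

have a solution with $\|u\|^2\le4s^2/\tau\le1$. After appending a zero coordinate to the $y_l$, we may take $\|u\|=1$. The fold

$$y\mapsto y+2\operatorname{ReLU}(-\langle u,y\rangle)\,u$$

replaces the coordinate along $u$ by its absolute value, so it is nonexpansive. It increases $\langle y_i,y_j\rangle$ by $2s^2$, and preserves all norms and all other inner products among the $y_l$.

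Divide the segment from $\Gamma_0$ to $\Gamma_1$ into pieces of Frobenius length at most $\tau/2$. Traverse each piece one pair $(i,j)$ at a time. All intermediate Gram matrices are $\succeq(\tau/2)I$, so finitely many folds reach $\Gamma_1$. Since $\Gamma_1\succeq\alpha^2\Lambda$, a linear contraction sends the resulting vectors to $\alpha e_{c(i)}$. ∎

**Proof of Theorem 3.** Let $L=\log^*M$.

*Step 1: nearly orthogonal bases.* Define

$$n_1=2^{12},\qquad n_{\ell+1}=2^{\sqrt{n_\ell}/4},\qquad k_\ell=n_{\ell+1}/n_\ell,\qquad\delta_\ell=n_\ell^{-1/4}.$$

Each $n_\ell$ is a power of $4$, and $\sum_\ell\delta_\ell=2^{-3}+2^{-4}+2^{-16}+\dots<1/5$. The numbers $a_\ell=1/\delta_\ell$ satisfy $a_1=8$, $a_2=16$, and $a_{\ell+1}=2^{a_\ell^2/16}\ge2^{a_\ell}$ for $\ell\ge2$. Hence $\log^*a_\ell\ge\ell+1$. Since $k_\ell=(a_{\ell+1}/a_\ell)^4\ge a_\ell$, we get $k_L>M$.

For each $\ell$ there are orthogonal $n_\ell\times n_\ell$ matrices $B_{\ell,1},\dots,B_{\ell,k_\ell}$ such that rows of different matrices have inner product at most $\delta_\ell$ in modulus. To see this, multiply the columns of $k_\ell$ copies of a normalized Hadamard matrix by independent random signs. By Hoeffding's inequality, a given pair of rows violates the bound with probability at most $2e^{-\sqrt{n_\ell}/2}$. There are fewer than $n_{\ell+1}^2/2=2^{\sqrt{n_\ell}/2}/2$ pairs, so some choice of signs works.

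For $1\le\ell<L$, let $W_\ell\in\mathbb R^{n_{\ell+1}\times n_\ell}$ be the vertical stack of these matrices, divided by $\sqrt{k_\ell}$. Put $\nu=n_1+1$, and let $W_0=[w_1\ w_2]\in\mathbb R^{\nu\times2}$ have the rows

$$\sqrt{2/\nu}\,\big(\cos(\pi i/\nu),\ \sin(\pi i/\nu)\big),\qquad i=1,\dots,\nu .$$

Each of $W_0,\dots,W_{L-1}$ has orthonormal columns and rows of equal norm. Finally, let $C\in\mathbb R^{\nu\times n_1}$ have orthonormal columns that are orthogonal to the entrywise absolute value $|w_1|$.

*Step 2: the graph.* The graph is a disjoint union of $M$ parts. The nodes of part $j$ come in pairs, arranged in levels $0,\dots,L+1$. Level $0$ has one pair, level $1$ has $\nu$ pairs, level $\ell$ has $n_\ell$ pairs for $2\le\ell\le L$, and level $L+1$ has $n_L$ pairs.

Let $U_\ell^\pm$ have one column $(e_i\pm e_{i'})/\sqrt2$ for each pair $(i,i')$ of level $\ell$. Put $A_1=U_1^+C$, and $A_\ell=U_\ell^+$ for $2\le\ell\le L$. Put $W_L=B_{L,j}$, which is the only item that depends on $j$. Define $S$ to exchange, column by column,

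$$U_0^+\leftrightarrow U_1^-w_1,\qquad U_1^+|w_1|\leftrightarrow U_1^-w_2,\qquad A_\ell\leftrightarrow U^-_{\ell+1}W_\ell\quad(1\le\ell\le L), \tag{12}$$

and to be the identity on the orthogonal complement of these columns.

The columns in (12) together form an orthonormal family. So $S$ is symmetric, $S^2=I$, and $h(S)=S$. Let $x_j$ be the vector $U_0^-$ of part $j$. It is orthogonal to all columns in (12), so $Sx_j=x_j$.

*Step 3: the network.* On input $x_j$, all features vanish outside part $j$. Begin by taking the absolute value, filtering, applying $z\mapsto(z,|z|)/\sqrt2$, and filtering the second feature:

$$U_0^-\ \mapsto\ U_0^+\ \mapsto\ U_1^-w_1\ \mapsto\ \tfrac1{\sqrt2}\big[U_1^-w_1,\ U_1^+|w_1|\big]\ \mapsto\ \tfrac1{\sqrt2}U_1^-W_0 .$$

Next we use the following decoding operation. Let $W\in\mathbb R^{n'\times n}$ have orthonormal columns and rows of equal norm. Suppose that distinct normalized rows have inner product at most $\delta$ in modulus. Apply Lemma 6 to the normalized rows and their negatives, using the row index as label. By homogeneity, the resulting node-wise map acts, for every $\gamma\ge0$, as

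$$\frac{\gamma}{\sqrt n}\,U^-W\ \mapsto\ \frac{\alpha\gamma}{\sqrt{n'}}\,U^+. \tag{13}$$

For $W_0$ we may take $\alpha=2^{-11}<\sqrt{1-\cos(\pi/\nu)}$. Apply (13) and multiply on the right by $C$, which is a nonexpansive node-wise map. The features become $\gamma_1A_1/\sqrt{n_1}$, where $\gamma_1=2^{-11}\sqrt{n_1/\nu}$.

Suppose that the features are $\gamma_\ell A_\ell/\sqrt{n_\ell}$. A filtering step turns them into $\gamma_\ell U_{\ell+1}^-W_\ell/\sqrt{n_\ell}$. Put $\gamma_{\ell+1}=(1-\delta_\ell)\gamma_\ell$.

- If $\ell<L$, apply (13) with $\alpha=1-\delta_\ell$. This gives $\gamma_{\ell+1}A_{\ell+1}/\sqrt{n_{\ell+1}}$, and we repeat.
- If $\ell=L$, apply Lemma 6 with $\alpha=1-\delta_L$ to the rows of $\pm B_{L,1},\dots,\pm B_{L,M}$, labeling the rows of $\pm B_{L,i}$ by $i$. Every row of the output is then a multiple of $e_j$, and the output has norm $\gamma_{L+1}$.

None of these operations depends on $j$. They define a network $\Phi_0$ with

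$$\rho(\Phi_0(S,x_j))=\gamma_{L+1}e_j,\qquad\gamma_{L+1}\ge\tfrac45\gamma_1>2^{-12}.$$

It has $L+2$ filtering steps. By Lemma 5, the network $\Phi=\Phi_0/\gamma_{L+1}$ has gain $2^{12}$ and stability constant at most $2^{13}\sqrt{L+2}\le2^{14}\sqrt L$. It satisfies (6).

*Step 4: positive weights.* Add new nodes until there are $N'$ in total, and extend the signals by zero. Let $v$ be the normalized indicator of the new nodes, and put $S'=(S\oplus0)+2N'vv^{\mathsf T}$. By Lemma 1, (6) also holds on $S'$.

Let $R$ be the plane rotation that takes $v$ to $\mathbf 1/\sqrt{N'}$. Then $\|R-I\|\to0$ as $N'\to\infty$. The matrix

$$S''=RS'R^{\mathsf T}=R(S\oplus0)R^{\mathsf T}+2\,\mathbf 1\mathbf 1^{\mathsf T}$$

has entries in $[1,3]$, and the $Rx_j$ are orthonormal eigenvectors with eigenvalue $1$. By Lemma 2 and (1), $\rho(\Phi(S'',Rx_j))\to e_j$. Since $\|e_i-e_j\|=\sqrt2>1$, these signals are discriminated once $N'$ is large.

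Finally, pass to the bipartite double cover $S''\otimes\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, using the splitting $I\otimes(1,1)^{\mathsf T}/\sqrt2$. This preserves the eigenvalue and the orthonormality of the signals. By Lemma 1, it also preserves $\rho$ of the outputs. ∎

## Appendix D. Proof of Theorem 4

*Upper bound.* The gap is at most $2$. We may therefore assume that $L=\lfloor(\log^*m-2)/3\rfloor$ is at least $10$. By (3), $n=n(1,L)$ satisfies $\log^*n\le\log^*m-2$, so $n\le\log_2m$.

By symmetrization [18, Ch. 26], it suffices to bound, for a fixed sample and independent random signs $\xi_i$, the quantity

$$\mathcal R=\mathbb E_\xi\sup_\Phi\Big|\frac1m\sum_i\xi_i\,\|\Phi(S_i,x_i)-y_i\|\Big| .$$

Apply Theorem 1 to the disjoint union of the sample, whose signal has norm at most $\sqrt m$. The ball of radius $\sqrt m$ in the range of $Q$ contains a net $\mathcal N$ of radius $\sqrt{m/L}$ with $|\mathcal N|\le(3\sqrt L)^n$. The stacked output of every admissible network is within $21K\sqrt{m/L}$ of a net point. By Cauchy–Schwarz, replacing the output by that point changes the average in $\mathcal R$ by at most $21K/\sqrt L$.

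At each net point, the vector of the $m$ losses has norm at most $2\sqrt m$. Massart's lemma [18, Ch. 26] states that $\mathbb E\max_{a\in\mathcal A}|\langle\xi,a\rangle|\le r\sqrt{2\ln(2|\mathcal A|)}$ for a finite set $\mathcal A$ of vectors of norm at most $r$. Hence

$$\mathcal R\le\frac{21K}{\sqrt L}+2\sqrt{\frac{2\ln(2|\mathcal N|)}{m}} .$$

Since $\ln(2|\mathcal N|)=O(\log m\log L)$ and $L\le\log^*m$, the last term is $O(L^{-1/2})$. This proves the upper bound.

*Lower bound.* Use the construction of Appendix C with $M=2m$, so that $L\le\log^*m+1$. Take the uniform distribution on the triples $(S,x_j,0)$.

Given a sample, modify the last node-wise map of $\Phi_0$. Label the rows of $\pm B_{L,j}$ only by whether $x_j$ occurs in the sample. Lemma 6 still applies to these coarser labels. Keep just the feature for the signals that do not occur.

This network has gain $1$, is $2\sqrt{L+2}$-stable, and has zero training error. Its test error is at least $2^{-13}$, because at least half of the signals are absent from the sample. Multiplying it by $\min\{1,K/(2\sqrt{L+2})\}$ makes it admissible and proves the lower bound. ∎
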